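# A SHARP CONDITION ON THE EXIT TIME FOR BOREL DYNAMIC PROGRAMMING IN DISCOUNTED JUMP CONTROL OF PIECEWISE DETERMINISTIC MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa, Dufour, and Piunovskiy solved discounted control problems for piecewise deterministic Markov processes with uncontrolled flow and bounded jump rate, assuming that the exit time of the flow is continuous. We determine how far this assumption can be relaxed. Fix the domain and the flow, and keep their other hypotheses for compact action sets and bounded lower semicontinuous costs. Then the Bellman–Hamilton–Jacobi equation has a Borel solution for all such data if and only if the graph of the exit time is σ-compact. The same condition characterizes Borel measurability of the value function and existence of uniformly ε-optimal Borel strategies. It holds for analytic vector fields on semianalytic domains. Smoothness is not enough: we construct a planar $C^\infty$ domain on which straight-line motion with affine resets has a non-Borel value function. For noncompact action sets, and for the constrained problem, any interior discontinuity of the exit time already yields counterexamples.

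**Key words.** piecewise deterministic Markov process, discounted cost, exit time, non-Borel value function, constrained control

**AMS subject classifications.** Primary, 90C40; Secondary, 60J25, 28A05

## 1. Introduction

A piecewise deterministic Markov process (PDMP) in the sense of Davis [8] follows a flow $\phi$ in an open set $\mathbf X$. It jumps at random with rate $\lambda$, and it is forced to jump at the time $t^*$ when the flow leaves $\mathbf X$. A kernel $Q$ gives the new position. Costa, Dufour, and Piunovskiy [7] studied the discounted problem in which $\lambda$ and $Q$ are controlled and $\phi$ is not. For bounded rates and weakly continuous kernels, they solved the Bellman–Hamilton–Jacobi (BHJ) equation in two settings: compact action sets with lower semicontinuous costs, and possibly noncompact action sets with upper semicontinuous costs. They also solved the constrained problem by linear programming. All three existence results assume that $t^*$ is continuous.

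This assumption excludes something as simple as straight-line motion past a disc. Our aim is to find the domains and flows to which these results extend when the other hypotheses are kept.

Trajectories tangent to the boundary are known to make value functions discontinuous; see, for instance, [2]. The viscosity theory of PDMPs avoids this through nondegeneracy conditions (see [1] and its references). Another way out is to require $Q$ to be setwise continuous in the action [6], which excludes resets such as $x\mapsto x+a$. In discrete time, Blackwell [4] showed that Borel data need not admit ε-optimal Borel strategies; see also [5]. Freedman [9] obtained such strategies, over a finite horizon and a compact state space, when the constraint set and the strict superlevel sets of the reward are $F_\sigma$. Our positive result uses Freedman's class of functions, and our counterexamples end with Blackwell's projection argument. Here, however, the rate, kernel, and costs of the counterexamples are continuous, so the irregularity must be produced by the exit time. We have not found in the literature a condition on $t^*$ that characterizes solvability of the BHJ equation.

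Our main result, Theorem 6.4, gives such a condition in the compact-action setting of [7]. For a fixed domain and flow, the BHJ equation is solvable for all data exactly when the graph of $t^*$ is σ-compact. In that case uniformly ε-optimal nonrandomized stationary strategies exist. Otherwise, some model with continuous data and action set $[0,1]$ has a non-Borel value function. The condition holds for analytic vector fields on semianalytic domains, with corners and tangencies allowed (Proposition 4.3). For straight-line motion above a graph in the plane, it holds throughout a Denjoy–Carleman class exactly when that class is quasi-analytic. In every other class, affine resets suffice for a counterexample (Theorem 8.1).

The other two results of [7] are less robust. If $t^*$ is discontinuous at a point of $\mathbf X$, then some continuous model with a noncompact action set has a non-Borel value function (Theorem 6.5). In the same situation, with compact actions and one constraint, the bounds in $[0,1]$ for which an optimal strategy exists can form any prescribed Suslin set (Theorem 7.1). Throughout, strategies and solutions are Borel, as in [7]. The negative results on ε-optimality do not concern the universally measurable strategies of [3].

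Sections 2 and 3 give the model and the assumptions. Section 4 contains preliminary results, mostly on the exit time. Section 5 builds continuous models that behave as if their running cost were discontinuous. Sections 6 and 7 treat the unconstrained and constrained problems, and section 8 gives the planar example.

## 2. The controlled PDMP

This section recalls the model of [7]. "Measurable" means Borel, and $\mathbb B(Y)$ is the set of bounded measurable functions on $Y$. We abbreviate lower and upper semicontinuous to l.s.c. and u.s.c. A *Cantor set* is a homeomorphic copy of $\mathcal C=\{0,1\}^{\mathbb N}$, and $\mathcal N$ is the set of irrationals in $[0,1]$. The analytic sets of descriptive set theory are called *Suslin sets*.

**2.1. Parameters of the model.** A model consists of the following elements.

- A nonempty open set $\mathbf X\subset\mathbb R^d$ and the flow $\phi:\mathbb R^d\times\mathbb R\to\mathbb R^d$ of a Lipschitz vector field. We call $(\mathbf X,\phi)$ the *geometry*. The *orbit* of $x$ is $\phi(x,\mathbb R)$.
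- The active boundary $\mathbf\Xi=\partial\mathbf X\cap\phi(\mathbf X\times(0,\infty))$. On $\overline{\mathbf X}=\mathbf X\cup\mathbf\Xi$ put $t^*(x)=\inf\{t\ge0:\phi(x,t)\in\mathbf\Xi\}$, and put $z^*(x)=\phi(x,t^*(x))$ when $t^*(x)<\infty$. On $\mathbf X$, $t^*$ is the first exit time, so it is positive and l.s.c.
- A Borel space $\mathbf A$, split into gradual actions $\mathbf A^g$ and impulsive actions $\mathbf A^i$. The feasible sets are $\mathbf A(x)\subset\mathbf A^g$ on $\mathbf X$ and $\mathbf A(z)\subset\mathbf A^i$ on $\mathbf\Xi$. Their graphs $\mathbf K^g$ and $\mathbf K^i$ are measurable and have measurable selectors.
- A measurable rate $\lambda\geq 0$ on $\mathbf K^g$, and a stochastic kernel $Q$ on $\mathbf X$ given $\mathbf K^g\cup\mathbf K^i$ with $Q(\{x\}|x,a)=0$ on $\mathbf K^g$. We write $qV=\lambda(QV-V)$.
- Costs $C_j^g\in\mathbb B(\mathbf K^g)$ and $C_j^i\in\mathbb B(\mathbf K^i)$. The index $j=0$ refers to the objective, and $j=1$ to the constraint if there is one.

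**2.2. Admissible strategies.** Let $T_n$ be the $n$th jump time, $X_n$ the position just after it, and $H_n$ the history up to it. A strategy $u\in\mathcal U$ is a sequence of measurable kernels $\pi_n(da|H_n,t)$ and $\gamma_n(db|H_n)$ concentrated on feasible actions.

Until the next jump, the state at time $T_n+t$ is $\xi_{T_n+t}=\phi(X_n,t)$, and natural jumps into $dy$ have intensity
$$\int\lambda(\phi(X_n,t),a)\,Q(dy|\phi(X_n,t),a)\,\pi_n(da|H_n,t).$$
If none occurs before $t^*(X_n)$, a forced jump with law $\int Q(dy|z^*(X_n),b)\gamma_n(db|H_n)$ takes place. The law $\mathbb P^u_x$ is constructed in [7, section 2].

We denote by $\mathbb A(\overline{\mathbf X})$ the set of $W\in\mathbb B(\overline{\mathbf X})$ that are absolutely continuous along the flow up to and including the exit time. The symbol $\mathcal XW$ denotes a measurable version of the derivative along the flow.

## 3. Optimization problems and assumptions

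**3.1. The control problems.** Fix a discount rate $\alpha>0$. Let $\eta^g_{u,x}$ be the measure on $\mathbf K^g$ giving the expected discounted time spent in a set of state-action pairs. Let $\eta^i_{u,x}$ be the measure on $\mathbf K^i$ giving the expected discounted number of forced jumps from such a set [7, Definition 6.4]. The criteria and the value function are
$$\mathcal V_j(u,x)=\eta^g_{u,x}(C^g_j)+\eta^i_{u,x}(C^i_j),\qquad \mathcal V^*(x)=\inf_{u\in\mathcal U}\mathcal V_0(u,x).$$
Each $\mathcal V_j(u,\cdot)$ is measurable. A strategy is *uniformly ε-optimal* if $\mathcal V_0(u,\cdot)\le\mathcal V^*+\varepsilon$ on $\mathbf X$. The constrained problem is to minimize $\mathcal V_0(u,x)$ subject to $\mathcal V_1(u,x)\le B$.

For $W\in\mathbb A(\overline{\mathbf X})$ with $\mathcal XW\in\mathbb B(\mathbf X)$, put
$$r^g_W=\mathcal XW-\alpha W+C^g_0+qW,\qquad r^i_W=C^i_0+QW-W.$$
Such a function *solves the BHJ equation* if
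$$\inf_{a\in\mathbf A(x)}r^g_W(x,a)=0\quad(x\in\mathbf X),\qquad \inf_{b\in\mathbf A(z)}r^i_W(z,b)=0\quad(z\in\mathbf\Xi).\tag{1}$$

**3.2. Assumptions.** We keep the labels of [7]. Continuity of $\phi$, labeled (B4) there, is automatic here.

- **(A1)** $\lambda\le K$ for a constant $K$.
- **(A2)** $Q(\{t^*\le\varepsilon_1\}|\cdot)\le\varepsilon_2$ on $\mathbf K^i$ for some $\varepsilon_1>0$ and $\varepsilon_2\in[0,1)$.
- **(A3)** For some $b\in\mathbb B(\mathbf X)$, $c>-\alpha$, and positive $v\in\mathbb A(\overline{\mathbf X})$, we have $\mathcal Xv+cv+qv\le b$ and $\lambda+b/(c+\alpha)\le v$ on $\mathbf K^g$, and $Qv+c+\alpha\le v$ on $\mathbf K^i$.
- **(B1)** The feasible sets are compact.
- **(B2), (B3)** $Q$ is weakly continuous, and $\lambda$ is continuous.
- **(B5)** $t^*:\overline{\mathbf X}\to[0,\infty]$ is continuous.
- **(C)** The multifunction $\mathbf A(\cdot)$ is u.s.c. on $\mathbf X$ and on $\mathbf\Xi$, and the costs are l.s.c.
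- **(D)** The multifunction $\mathbf A(\cdot)$ is l.s.c. on $\mathbf X$ and on $\mathbf\Xi$, and the costs are u.s.c.

Every model below satisfies (A1), one of (A2) and (A3), and (B2)–(B3). It is a *C-model* if it also satisfies (B1) and (C), and a *D-model* if it satisfies (D). Under (B5), equation (1) is solvable for both types [7, Theorem 5.5]. We do not assume (B5). Its replacement is the following.

- **(B5′)** The set $\Gamma=\{(x,t^*(x)):x\in\mathbf X,\ t^*(x)<\infty\}$ is σ-compact.

Equivalently, $\{x\in\mathbf X:t^*(x)<\infty\}$ is a countable union of compact sets, the restriction of $t^*$ to each being continuous. Continuity of $t^*$ on $\mathbf X$ implies (B5′).

A model is *elementary* if $\lambda\equiv1$, $\mathbf A(x)\equiv\mathbf A^g$ on $\mathbf X$, $\mathbf A^i$ is one isolated point, the costs are continuous, and (A2) and (B2) hold. An elementary model is a D-model. It is also a C-model if $\mathbf A^g$ is compact.

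## 4. Preliminary results

We first list the known results that we use. We then identify the solutions of (1) and examine what (B5′) and its failure mean geometrically.

By [7, Lemma 4.1 and Corollary 4.3], $\eta^g_{u,x}$ has mass $1/\alpha$, the mass of $\eta^i_{u,x}$ is at most a constant $\bar M$, and
$$\mathcal V_0(u,x)=W(x)+\eta^g_{u,x}(r^g_W)+\eta^i_{u,x}(r^i_W)\tag{2}$$
whenever $W\in\mathbb A(\overline{\mathbf X})$ and $\mathcal XW\in\mathbb B(\mathbf X)$. For $\beta>0$, $F\in\mathbb B(\mathbf X)$, and $g\in\mathbb B(\mathbf\Xi)$, let
$$J_\beta(F,g)(x)=\int_0^{t^*(x)}e^{-\beta t}F(\phi(x,t))\,dt+e^{-\beta t^*(x)}g(z^*(x)),$$
where the last term is $0$ if $t^*(x)=\infty$. By [7, Lemma 5.1], $W=J_\beta(F,g)$ satisfies
$$W\in\mathbb A(\overline{\mathbf X}),\qquad \mathcal XW=\beta W-F,\qquad W=g\text{ on }\mathbf\Xi.\tag{3}$$
None of these facts uses (B5).

We also use three classical theorems, all found in [12].

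- *Suslin.* Every Cantor set contains a non-Borel Suslin set. Every Suslin subset of a Polish space $Z$ is the projection of a closed subset of $Z\times\mathcal N$.
- *Hurewicz* [12, Theorem 21.18]. If a Borel set $E\subset\mathbb R^d$ is not σ-compact, there is a Cantor set $H$ such that $H\setminus E$ is countable and dense in $H$.
- *Mycielski* [12, Theorem 19.1]. If $Y$ is a nonempty perfect Polish space and $R\subset Y^2$ is meager, there is a Cantor set in $Y$ no two distinct points of which form a pair in $R$.

**Lemma 4.1.** *Any solution $W$ of (1) equals $\mathcal V^*$ on $\mathbf X$. Hence (1) has at most one solution, and it has none if $\mathcal V^*$ is not Borel.*

*Proof.* By (2), $W\le\mathcal V^*$. Fix $x$ and $\delta>0$. The Jankov–von Neumann theorem [3, Proposition 7.49] gives a universally measurable selector $\psi$ on $\overline{\mathbf X}$ along which $r^g_W$ and $r^i_W$ are less than $\delta$.

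We define inductively a strategy $u$ that uses a Borel selector $\psi_n$ on $(T_n,T_{n+1}]$. The selectors $\psi_0,\dots,\psi_{n-1}$ determine the finite measure
$$\mu_n(U)=\mathbb E^u_x\big[I_{\{T_n<\infty\}}J_\alpha(I_U,I_U)(X_n)\big]$$
on $\overline{\mathbf X}$. Choose $\psi_n$ equal to $\psi$ $\mu_n$-almost everywhere. The state marginal of the occupation measure accumulated on $(T_n,T_{n+1}]$ is dominated by $\mu_n$. So (2) gives $\mathcal V_0(u,x)\le W(x)+\delta(1/\alpha+\bar M)$, and $W=\mathcal V^*$ on $\mathbf X$. The second equation in (1) then determines $W$ on $\mathbf\Xi$. ∎

For $\tau>0$ define
$$E_\tau=\{z\in\partial\mathbf X:\phi(z,-s)\in\mathbf X\text{ for all }s\in(0,\tau]\}.$$
This is a $G_\delta$ set, and $E=\bigcup_nE_{1/n}$ is the set of exit points of trajectories starting in $\mathbf X$.

**Lemma 4.2.** *Suppose $E$ is covered by countably many compact sets, each contained in some $E_\tau$. Then (B5′) holds.*

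*Proof.* Let $L\subset E_\tau$ be compact. For $z\in L$ and $t>0$, we have $z\in E_t$ exactly when $\phi(z,-s)\in\mathbf X$ for all $s\in[\tau,\max(\tau,t)]$. Thus $\{(z,t):z\in L\cap E_t\}$ is open in $L\times(0,\infty)$, hence σ-compact. The set $\Gamma$ is the union of the images of countably many such sets under the continuous map $(z,t)\mapsto(\phi(z,-t),t)$. ∎

**Proposition 4.3.** *Let the vector field be $C^\infty$. Suppose each point of $\partial\mathbf X$ has an open neighborhood $U$ and functions $F_1,\dots,F_m\in C^\infty(U)$ such that*

(i) *the signs $(-,0,+)$ of $F_1(x),\dots,F_m(x)$ determine whether $x\in U$ lies in $\mathbf X$;*

(ii) *on any open interval where $\phi(z,\cdot)$ stays in $U$, each $F_j(\phi(z,\cdot))$ either vanishes identically or has no zero of infinite order.*

*Then (B5′) holds. In particular, it holds if the vector field is real analytic and $\mathbf X$ is semianalytic.*

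*Proof.* Cover $\partial\mathbf X$ by countably many compact sets $L\subset\partial\mathbf X$, each satisfying $\phi(L\times[-r,r])\subset U$ for some $r>0$ and some such $U$. Put $g_{j,z}(s)=F_j(\phi(z,-s))$.

Given $k_j\in\mathbb N\cup\{\infty\}$, signs $\epsilon_j=\pm1$, and $n\ge1$, let $L'$ be the set of $z\in L$ such that, for every $j$,
$$g_{j,z}^{(i)}(0)=0\ \text{ for } i<k_j,\qquad \epsilon_jg_{j,z}^{(k_j)}(0)\ge1/n\ \text{ if }k_j<\infty.$$
These countably many compact sets cover $L$. By Taylor's formula and (ii), there is $\tau\in(0,r)$ such that, for all $z\in L'$ and $s\in(0,\tau]$, the sign of $g_{j,z}(s)$ is $\epsilon_j$ if $k_j<\infty$ and $0$ otherwise. By (i), $L'\subset E_\tau$ whenever $L'$ meets $E$. Lemma 4.2 applies.

For a semianalytic set, (i) holds with analytic $F_j$ by definition, and (ii) follows from the identity theorem. ∎

The next lemma extracts one fixed pattern from any failure of (B5′). It is in the spirit of Solecki's dichotomy for functions of the first Baire class [15]. Let $\mathcal C_0\subset\mathcal C$ be the countable dense set of sequences with finitely many ones.

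**Lemma 4.4.** *If (B5′) fails, there are $\tau>0$, a compact set $L\subset\mathbf\Xi$, and a continuous map $\iota:\mathcal C\to\mathbf X$ such that*
$$\begin{aligned}&t^*(\iota(\omega))=\tau\ \text{ and }\ z^*(\iota(\omega))\in L&&\text{for }\omega\notin\mathcal C_0,\\ &t^*(\iota(\omega))<\tau\ \text{ and }\ z^*(\iota(\omega))\notin L&&\text{for }\omega\in\mathcal C_0.\end{aligned}$$

*Proof.* By Lemma 4.2, some $E_\tau$ is not σ-compact. Hurewicz's theorem gives a Cantor set $H$ in which $D=H\setminus E_\tau=\{d_0,d_1,\dots\}$ is dense. Since $H\setminus D$ is also dense, $H\subset\partial\mathbf X$. Replacing $H$ by a small clopen neighborhood of a point of $H\setminus D$, we may assume that
$$\phi(z,-s)\in\mathbf X\quad\text{for all }z\in H,\ s\in[\tau/2,\tau].\tag{4}$$

For $z\in H\setminus D$, the trajectory from $\phi(z,-\tau)$ exits at $z$ at time $\tau$. For $z\in D$ it exits earlier, at a point $z^\flat=\phi(z,-s)$ with $0<s<\tau/2$. Moreover $z^\flat\neq z$. Otherwise $s$ would be a period of $z$, and a multiple of $s$ would contradict (4).

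Put $H_z=H\cap\phi(z,[-\tau,\tau])$. Two distinct times at which a trajectory lies in $E_\tau$ differ by more than $\tau$. So $H_z$ is compact and countable, hence nowhere dense in $H$. The relation $z'\in H_z$ is symmetric on $H$.

For finite binary words $w$ we now choose points $z_w\in D$ and clopen neighborhoods $U_w\subset H$ of $z_w$, of diameter at most $2^{-|w|}$, such that

1. $U_{w0}$ and $U_{w1}$ are disjoint subsets of $U_w$;
2. $z_{w0}=z_w$, and $U_{w1}$ contains none of $d_0,\dots,d_{|w|}$;
3. if $|w|=|w'|$, then $z_w^\flat\notin U_{w'}$, and $z_{w'}\notin H_{z_w}$ unless $w=w'$.

Start with any point of $D$ and a small neighborhood. To pass to the next level, pick the points $z_{w1}\in D\cap U_w$ one at a time. Each must avoid $d_0,\dots,d_{|w|}$ and the sets $H_z$ of all points already chosen, which excludes only a closed nowhere dense set. No $z_w^\flat$ of the new level then equals a chosen point, so sufficiently small neighborhoods satisfy 1–3.

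Let $z(\omega)$ be the point common to all $U_w$ with $w$ a prefix of $\omega$. Put $L=z(\mathcal C)$ and $\iota(\omega)=\phi(z(\omega),-\tau)$. By (4), $\iota(\mathcal C)\subset\mathbf X$ and $L\subset\mathbf\Xi$. If $\omega\notin\mathcal C_0$, then $z(\omega)\notin D$ by property 2. If $\omega\in\mathcal C_0$, then $z(\omega)=z_w$ for some $w$, and $z_w^\flat\notin L$ by property 3. ∎

## 5. Continuous models with discontinuous effective costs

Proposition 5.3 shows that an irregular exit time lets continuous data act like a discontinuous running cost. Two lemmas prepare it, and Lemma 5.4 supplies the set to which it will be applied. In this section $\beta=1+\alpha$ and $\theta=e^{-\beta t^*}$. The function $\theta$ is u.s.c. on $\mathbf X$.

**Lemma 5.1.** *Let $W\in\mathbb B(\mathbf X)$, let $y_n\to y_0$ in $\mathbf X$, and suppose $W(y_n)\to W(y_0)+\Delta$ with $\Delta\in\mathbb R$. Let $h:\Lambda\to[0,1]$ be u.s.c. on a metric space. Then there is a weakly continuous stochastic kernel $P$ on $\{y_n:n\ge0\}$ given $\Lambda$ such that $PW+\Delta h$ is continuous.*

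*Proof.* Put $\nu_0=\delta_{y_0}$ and $\nu_{1/n}=\delta_{y_n}$, and interpolate affinely. Then $r\mapsto\nu_r$ is weakly continuous on $[0,1]$, and $c(r)=\nu_r(W)+\Delta I_{\{0\}}(r)$ is continuous.

The set $\{(\ell,s)\in\Lambda\times[0,1]:s\le h(\ell)\}$ is closed. Let $\rho(\ell,s)$ be the distance to it, truncated at $1$, and put $P(\cdot|\ell)=\int_0^1\nu_{\rho(\ell,s)}\,ds$. This kernel is weakly continuous, and
$$PW(\ell)+\Delta h(\ell)=\int_0^1c(\rho(\ell,s))\,ds.\qquad∎$$

The next lemma applies, through (2), the familiar device of changing costs by a potential (compare [13]).

**Lemma 5.2.** *Let $Y\subset\mathbf X$ be compact and free of rest points, let $g\in\mathbb B(\mathbf\Xi)$, and put $W=J_\beta(0,g)$. Let $P^g$ and $P^i$ be weakly continuous stochastic kernels on $Y$ given $\mathbf X\times\mathbf A^g$ and $\mathbf\Xi$. Let $f\in\mathbb B(\mathbf X\times\mathbf A^g)$, and suppose $f-P^gW$ and $g-P^iW$ are continuous. Then some elementary model satisfies*
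$$\mathcal V_0(u,x)=W(x)+\eta^g_{u,x}(f)\qquad\text{for all }u\in\mathcal U,\ x\in\mathbf X.\tag{5}$$
*Its kernel $Q$ gives each measurable union of orbits the same mass as $P^g$ on $\mathbf K^g$, and as $P^i$ on $\mathbf K^i$.*

*Proof.* Choose $\sigma>0$ with $\phi(Y\times[-\sigma,\sigma])\subset\mathbf X$, and an atomless probability $\mu$ on $[-\sigma,\sigma]$ with $\int e^{\beta s}\mu(ds)=1$. On $\mathbf K^g$, let $Q(\cdot|x,a)$ be the image of $P^g(\cdot|x,a)\otimes\mu$ under $\phi$. This kernel is weakly continuous. It is atomless because $Y$ has no rest points. Since $W(\phi(y,s))=e^{\beta s}W(y)$ for $y\in Y$ and $|s|\le\sigma$, we have $QW=P^gW$.

On $\mathbf K^i$ put $Q=P^i$. Then (A2) holds because $t^*>\sigma$ on $Y$. Take $\lambda\equiv1$, $C^g_0=f-P^gW$, and $C^i_0=g-P^iW$. By (3), $r^g_W=f$ and $r^i_W=0$, so (2) gives (5). ∎

**Proposition 5.3.** *Suppose $t^*$ is discontinuous at a point of $\mathbf X$. There is a countable union of orbits $O$ such that the following hold for every Borel space $\mathbf A^g$.*

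(i) *If $f$ is bounded and either u.s.c. or l.s.c. on $\mathbf X\times\mathbf A^g$, then some elementary model satisfies (5) with a bounded measurable $W$, and $Q(O|\cdot)\equiv1$.*

(ii) *If (B5′) fails and $G\subset\mathbf X\times\mathbf A^g$ is a $G_\delta$ set, then some elementary model satisfies (5) with $f=-I_G$ and a bounded measurable $W$. Moreover, $Q(O|\cdot)=1$ on $\mathbf K^i\cup(\mathbf K^g\setminus G)$.*

*Proof.* There are $y_n\to y_0$ in $\mathbf X$ and $\Delta>0$ with $\theta(y_n)\to\theta(y_0)-\Delta$. Since $t^*(y_0)<\infty$, the point $y_0$ is not a rest point. We may therefore assume that no $y_n$ is one.

(i) We can multiply all costs by a real constant and add a constant to $C^g_0$. So it suffices to treat $f=-\Delta h$ with $h$ u.s.c. and $0\le h\le1$. Take $g\equiv-1$, so that $W=-\theta$. Apply Lemma 5.2 with $P^i\equiv\delta_{y_0}$ and with $P^g$ given by Lemma 5.1. All jumps land on the orbits of the $y_n$.

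(ii) Take $\tau,L,\iota$ from Lemma 4.4. Put $N=2/\Delta$ and $g=-N-I_L$, so that
$$W=-N\theta-\theta\,I_L(z^*).$$

*The boundary kernel.* We have $\liminf_n W(y_n)\ge-N\theta(y_0)+1\ge W(y_0)+1$. Along a subsequence, $W(y_n)\to W(y_0)+\Delta_1$ with $\Delta_1\ge1$. Lemma 5.1 with $h=I_L/\Delta_1$ gives a kernel $P^i$ for which $P^iW+I_L$ is continuous. Hence $g-P^iW$ is continuous.

*A kernel that detects $G$.* Write $G=\bigcap_kU_k$ with $U_k$ open and decreasing. Each $I_{U_k}$ is the sum of a series of nonnegative continuous functions. Listing all their terms, we obtain continuous $p_n:\mathbf X\times\mathbf A^g\to[0,1]$ such that $\sum_np_n=\infty$ exactly on $G$.

Let $P_1(\cdot|x,a)$ be the law of $\iota(\omega)$ when the digits of $\omega$ are independent and the $n$th equals one with probability $p_n(x,a)$. Cylinder probabilities are continuous in $(x,a)$, so $P_1$ is weakly continuous. By the two Borel–Cantelli lemmas, the event $\omega\notin\mathcal C_0$ has probability $I_G(x,a)$. Lemma 4.4 therefore gives
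$$P_1W=-NP_1\theta-e^{-\beta\tau}I_G.\tag{6}$$

*Removing the first term of (6).* The u.s.c. function $\theta\circ\iota$ equals $e^{-\beta\tau}$ off $\mathcal C_0$, and $\mathcal C_0$ is dense. So there is $\omega^0\in\mathcal C_0$ with
$$\Delta_2:=(N+1)e^{-\beta\tau}-N\theta(\iota(\omega^0))>0.$$
Choose $\omega^n\notin\mathcal C_0$ converging to $\omega^0$. Then $W(\iota(\omega^n))=W(\iota(\omega^0))-\Delta_2$. The function $P_1\theta$ is u.s.c. with values in $[0,1]$. By Lemma 5.1 there is a kernel $P_2$, carried by the points $\iota(\omega^n)$, $n\geq 0$, such that $P_2W-\Delta_2P_1\theta$ is continuous. Put
$$P^g=\frac{\Delta_2P_1+NP_2}{\Delta_2+N},\qquad\kappa=\frac{\Delta_2e^{-\beta\tau}}{\Delta_2+N}.$$
By (6), $P^gW+\kappa I_G$ is continuous.

The compact set $Y=\{y_n:n\ge0\}\cup\iota(\mathcal C)$ has no rest points. Apply Lemma 5.2 with $f=-\kappa I_G$, and divide the costs by $\kappa$.

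Finally, let $O$ be the union of the orbits of the $y_n$ and, if (B5′) fails, of the points $\iota(\omega^n)$ and the points of $\iota(\mathcal C_0)$. This set does not depend on $\mathbf A^g$, $f$, or $G$. ∎

**Lemma 5.4.** *In the situation of Proposition 5.3, there are a Cantor set $Z\subset\mathbf X$, a non-Borel set $S\subset Z$, a number $\sigma\in(0,\min_Zt^*)$, and a set $G\subset\Sigma\times\mathcal N$, where $\Sigma=\phi(Z\times[0,\sigma])$, with the following properties. Write $O_z=O\cup\phi(z,\mathbb R)$.*

(i) *$G$ is closed in $\mathbf X\times\mathcal N$, and hence is a $G_\delta$ subset of $\mathbf X\times[0,1]$.*

(ii) *If $z\in S$, there is $a_z\in\mathcal N$ with $(O_z\cap\Sigma)\times\{a_z\}\subset G$.*

(iii) *If $z\in Z\setminus S$, then $G$ does not meet $O_z\times[0,1]$.*

*Proof.* First, $d\ge2$. Indeed, if $d=1$, the points near $y_0$ are the $\phi(y_0,s)$ with $s$ small, and there $t^*=t^*(y_0)-s$ is continuous.

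The closed relations $\{(x,\phi(x,s)):|s|\le k\}$ therefore have Lebesgue-null sections and are nowhere dense. Mycielski's theorem gives a Cantor set $Z\subset\mathbf X$ meeting each orbit at most once. Since $Z\cap O$ is countable, we may shrink $Z$ to be disjoint from $O$.

Fix $\sigma\in(0,\min_Zt^*)$. The map $\zeta:\Sigma\to Z$ given by $\zeta(\phi(z,s))=z$ is well defined. Its graph is compact, so it is continuous. Also $\zeta=z$ on $O_z\cap\Sigma$. Choose a non-Borel Suslin set $S\subset Z$ and a closed set $G_0\subset Z\times\mathcal N$ with projection $S$. Then $G=\{(x,a):x\in\Sigma,\ (\zeta(x),a)\in G_0\}$ satisfies (i)–(iii). ∎

## 6. The unconstrained problem

This section proves the main result, Theorem 6.4, and its counterpart for noncompact action sets. Three lemmas are needed for sufficiency.

For a metric space $Y$, let $\mathbb F(Y)$ be the set of bounded functions $V$ such that $\{V<r\}$ is $F_\sigma$ for every $r$. Up to sign, this is the class used in [9]. The first lemma is classical.

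**Lemma 6.1.** *The class $\mathbb F(Y)$ consists of the limits of uniformly bounded nonincreasing sequences of l.s.c. functions. It is closed under uniform limits. If $Y$ is a countable union of $F_\sigma$ sets $Y_k$, and a bounded $V$ belongs to $\mathbb F(Y_k)$ for each $k$, then $V\in\mathbb F(Y)$.*

*Proof.* If $V_n\downarrow V$ with $V_n$ l.s.c., then $\{V<r\}=\bigcup_{n,k}\{V_n\le r-1/k\}$.

Conversely, let $V\in\mathbb F(Y)$ and $R>\sup|V|$. For rational $r\in(-R,R)$, write $\{V<r\}=\bigcup_nF_{r,n}$ with $F_{r,n}$ closed. Then $V$ is the infimum of the countably many l.s.c. functions $R-(R-r)I_{F_{r,n}}$, and their finite minima give the required sequence.

If $V_n\to V$ uniformly, then $\{V<r\}=\bigcup_n\{V_n<r-\|V-V_n\|_\infty\}$. The last assertion follows from the definition. ∎

Put $\beta=K+\alpha$. We use the operators of [7, section 5]:
$$\mathfrak RV(x)=\inf_{a\in\mathbf A(x)}\{C^g_0+\lambda QV+(K-\lambda)V\}(x,a),$$
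$$\mathfrak TV(z)=\inf_{b\in\mathbf A(z)}\{C^i_0+QV\}(z,b),\qquad\mathfrak BV=J_\beta(\mathfrak RV,\mathfrak TV)\big|_{\mathbf X}.$$

**Lemma 6.2.** *Consider a C-model and $V\in\mathbb F(\mathbf X)$. Then $\mathfrak RV\in\mathbb F(\mathbf X)$ and $\mathfrak TV\in\mathbb F(\mathbf\Xi)$, and both infima have measurable δ-minimizers for every $\delta>0$. Under (B5′), $\mathfrak BV\in\mathbb F(\mathbf X)$.*

*Proof.* Take bounded l.s.c. functions $V_n\downarrow V$. The expressions minimized in $\mathfrak RV_n$ are l.s.c. and decrease to the one minimized in $\mathfrak RV$. Hence $\mathfrak RV_n\downarrow\mathfrak RV$.

The minimum of a bounded l.s.c. function over a compact-valued u.s.c. multifunction is l.s.c. and is attained by a measurable selector [10, Proposition D.5]. Thus $\mathfrak RV\in\mathbb F(\mathbf X)$. To obtain a δ-minimizer, use at $x$ the minimizer for the first $n$ with $\mathfrak RV_n(x)<\mathfrak RV(x)+\delta$. The same argument applies to $\mathfrak T$.

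Now assume (B5′), and let $F\in\mathbb F(\mathbf X)$ and $g\in\mathbb F(\mathbf\Xi)$. For $\tau>0$ define
$$U_\tau(x)=\begin{cases}J_\beta(F,g)(x),&t^*(x)\le\tau,\\ \int_0^\tau e^{-\beta t}F(\phi(x,t))\,dt,&t^*(x)>\tau.\end{cases}$$
The space $\mathbf X$ is the union of the open set $\{t^*>\tau\}$ and countably many compact subsets of $\{t^*\le\tau\}$ on which $t^*$ and $z^*$ are continuous. If $F$ and $g$ are l.s.c., Fatou's lemma shows that the restriction of $U_\tau$ to each of these sets is l.s.c. In general, each restriction is a nonincreasing limit of such functions. So $U_\tau\in\mathbb F(\mathbf X)$ by Lemma 6.1. Finally, $U_\tau\to J_\beta(F,g)$ uniformly as $\tau\to\infty$. ∎

The class $\mathbb F(\mathbf X)$ is not closed under increasing limits, so we replace the monotone iteration of [7] by a contraction argument. The weight used under (A2) is modeled on the bound in [7, Lemma 5.4].

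**Lemma 6.3.** *For a C-model, there are a bounded function $w\ge1$ and $\kappa>0$ such that, for $V,V'\in\mathbb F(\mathbf X)$ and $r\geq 0$,*
$$|V-V'|\le rw\quad\Longrightarrow\quad|\mathfrak BV-\mathfrak BV'|\le r(w-\kappa).$$

*Proof.* Write $\theta=e^{-\beta t^*}$.

(a) Under (A2), choose $N\ge1$ with $(1-e^{-\beta\varepsilon_1})(N\alpha-K)\ge\beta$, and put $w=N+I_{\{t^*\le\varepsilon_1\}}$. Then $|\mathfrak RV-\mathfrak RV'|\le rK(N+1)$ and $|\mathfrak TV-\mathfrak TV'|\le r(N+\varepsilon_2)$. Hence
$$|\mathfrak BV-\mathfrak BV'|\le r\Big[N-(1-\theta)\frac{N\alpha-K}{\beta}+\theta\varepsilon_2\Big].$$
The bracket is at most $N+\varepsilon_2$ everywhere, and at most $N-1+\varepsilon_2$ where $t^*>\varepsilon_1$. So $\kappa=1-\varepsilon_2$ works.

(b) Under (A3), put $w=1+v$. Since $b\le(c+\alpha)v$, we have $qv\le\alpha v-\mathcal Xv$. Therefore
$$|\mathfrak RV-\mathfrak RV'|\le r(K+\beta v-\mathcal Xv),\qquad|\mathfrak TV-\mathfrak TV'|\le r(1+v-c-\alpha).$$
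Moreover,
$$\int_0^{t^*(x)}e^{-\beta t}(\beta v-\mathcal Xv)(\phi(x,t))\,dt=v(x)-\theta(x)v(z^*(x)).$$
It follows that $|\mathfrak BV-\mathfrak BV'|\le r[w-(1-\theta)\alpha/\beta-\theta(c+\alpha)]$. So $\kappa=\min(\alpha/\beta,c+\alpha)$ works. ∎

**Theorem 6.4.** *Fix a geometry and $\alpha>0$. The following are equivalent.*

(a) *Condition (B5′) holds.*

(b) *For every C-model on this geometry, (1) has a solution.*

(c) *For every C-model on this geometry, $\mathcal V^*$ is Borel.*

(d) *For every C-model on this geometry and every $\varepsilon>0$, there is a uniformly ε-optimal strategy.*

*Under (a), the solution is unique, it equals $\mathcal V^*$ on $\mathbf X$, and $\mathcal V^*\in\mathbb F(\mathbf X)$. The strategies in (d) can then be taken nonrandomized and stationary. If (a) fails, then (b), (c), and (d) all fail for one elementary model with $\mathbf A^g=[0,1]$.*

*Proof.* Assume (a). By Lemmas 6.1–6.3, $\mathfrak B$ is a contraction of $\mathbb F(\mathbf X)$ for the complete metric $\sup|V-V'|/w$. Let $V$ be its fixed point. By (3), $W=J_\beta(\mathfrak RV,\mathfrak TV)$ satisfies $\mathcal XW=\beta W-\mathfrak RW$ on $\mathbf X$ and $W=\mathfrak TW$ on $\mathbf\Xi$. This is (1).

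Lemma 4.1 gives uniqueness and $V=\mathcal V^*$. By (2), the δ-minimizers of Lemma 6.2 define a nonrandomized stationary strategy that is uniformly $\delta(1/\alpha+\bar M)$-optimal. This proves (b), (c), and (d).

Assume that (a) fails. Then $t^*$ is discontinuous on $\mathbf X$. Take $Z,S,\sigma,G$ from Lemma 5.4, and the model of Proposition 5.3(ii) with $\mathbf A^g=[0,1]$. In this model,
$$\mathcal V_0(u,x)=W(x)-\eta^g_{u,x}(G).$$

Let $z\in Z\setminus S$. The set $O_z$ is invariant under the flow, $O_z\times[0,1]$ misses $G$, and so every jump from $O_z$ lands in $O$ almost surely. Thus $\eta^g_{u,z}(G)=0$ for every $u$, and $\mathcal V^*(z)=W(z)$.

Let $z\in S$. The constant action $a_z$ keeps the state-action pair in $G$ until time $\min(T_1,\sigma)$. Thus
$$\mathcal V^*(z)\le W(z)-\int_0^\sigma e^{-(1+\alpha)s}\,ds.$$

Consequently $S=\{z\in Z:\mathcal V^*(z)<W(z)\}$. Since $W$ is Borel and $S$ is not, $\mathcal V^*$ is not Borel. By Lemma 4.1, (1) has no solution. Finally, if uniformly ε-optimal strategies existed for every ε, then $\mathcal V^*$ would be a uniform limit of Borel functions. ∎

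Without compactness of the action sets, no interior discontinuity can be admitted.

**Theorem 6.5.** *If $t^*$ is discontinuous at a point of $\mathbf X$, then some elementary D-model with $\mathbf A^g=\mathcal N$ has a non-Borel value function. For this model, (1) has no solution, and there is no uniformly ε-optimal strategy for small $\varepsilon>0$.*

*Proof.* The set $G$ of Lemma 5.4 is closed in $\mathbf X\times\mathcal N$, so Proposition 5.3(i) applies to $f=-I_G$. The second half of the preceding proof applies unchanged. ∎

## 7. The constrained problem

Consider a C-model with one constraint that satisfies (A2) and (B5). By [7, Proposition 5.6], the problem is feasible exactly when $B\ge\inf_u\mathcal V_1(u,x)$, which is a Borel condition on $(x,B)$. By [7, Theorem 6.14], every feasible problem has an optimal strategy and a solvable linear program. We show that neither conclusion survives an interior discontinuity of $t^*$.

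**Theorem 7.1.** *Suppose $t^*$ is discontinuous at a point of $\mathbf X$.*

(i) *For some elementary model with $\mathbf A^g=[0,1]$, the set of pairs $(x,B)$ for which the constrained problem is feasible is not Borel.*

(ii) *For every Suslin set $S'\subset[0,1]$, there is an elementary model with $\mathbf A^g=[0,1]^2$ with the following property. For all $x\in\mathbf X$ and $B\in[0,1]$, the constrained problem is feasible, and it has an optimal strategy if and only if $B\in S'$. The linear program of [7, Definition 6.13] is solvable for the same values of $B\in[0,1]$.*

*Proof.* Every $G_\delta$ set is the zero set of a u.s.c. function with values in $[0,1]$. Indeed, if its complement is $\bigcup_{n\ge1}F_n$ with $F_n$ closed, take $\sum_n2^{-n}I_{F_n}$.

(i) In the notation of Lemma 5.4, let $h$ be such a function with zero set $G\cup((\mathbf X\setminus\Sigma)\times[0,1])$. Use the costs given by Proposition 5.3(i) as the constraint costs, with zero objective. Then $\mathcal V_1(u,x)=W(x)+\eta^g_{u,x}(h)$.

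A process started at $z\in Z$ stays in $O_z$. If $z\in S$, the constant action $a_z$ gives $\eta^g_{u,z}(h)=0$. If $z\notin S$, then $h>0$ on $\phi(z,[0,\sigma])\times[0,1]$, so $\eta^g_{u,z}(h)>0$ for every $u$. Thus $(z,W(z))$ is feasible exactly when $z\in S$. Since $z\mapsto(z,W(z))$ is Borel, the feasible set is not.

(ii) Write actions as $(r,s)$. Choose a closed set $G'\subset[0,1]\times\mathcal N$ with projection $S'$, and a u.s.c. function $h_0:[0,1]^2\to[0,1]$ with zero set $G'$. Put
$$h(r,s)=s\,h_0(r,s)+I_{\{0\}}(s).$$
This function is u.s.c., vanishes exactly on $G'$, and is at most $s$ when $s>0$.

Apply Proposition 5.3(i) to $f=(1-r)^2+h$, and set $C^g_1=\alpha r$ and $C^i_1=0$. Let $\mu$ be the action marginal of the probability measure $\alpha\eta^g_{u,x}$. Then
$$\mathcal V_1(u,x)=\int r\,d\mu,\qquad\alpha\big(\mathcal V_0(u,x)-W(x)\big)=\int\big[(1-r)^2+h\big]\,d\mu.$$
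If $\int r\,d\mu\le B\le1$, Jensen's inequality bounds the last integral below by $(1-B)^2$. The constant actions $(B,s)$ are feasible and approach this bound as $s\downarrow0$. Equality holds exactly when $\mu$ is concentrated on $G'\cap\{r=B\}$, which can be achieved if and only if $B\in S'$.

The admissible measures of the linear program are precisely the occupation measures [7, Theorem 6.7], a result that does not use (B5). This gives the last assertion. ∎

*Remark 7.2.* Consider horizontal motion in the plane outside a closed disc. Proposition 4.3 gives (B5′), while $t^*$ is discontinuous along the two incoming tangent rays. So Theorem 6.4 solves (1) for every C-model on this geometry, and the counterexamples of Theorems 6.5 and 7.1 also exist on it.

## 8. A smooth planar example with affine resets

The kernels of section 5 are continuous but intricate. We now give a counterexample in which the only intricate object is the boundary, and that boundary is $C^\infty$.

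Let $(M_k)$ be a positive log-convex sequence with $M_0=1$. Let $C\{M\}$ be the class of smooth functions on $\mathbb R$ satisfying $\sup|f^{(k)}|\le C^{k+1}M_k$ for some $C$ and all $k$. The class is *quasi-analytic* if no nonzero member has a zero of infinite order. By the Denjoy–Carleman theorem [14, Theorem 19.11], this holds exactly when $\sum_kM_{k-1}/M_k=\infty$. For example, the Gevrey classes $M_k=(k!)^s$ with $s>1$ are not quasi-analytic.

Consider the geometry
$$\mathbf X_f=\{(r,y)\in\mathbb R^2:y>f(r)\},\qquad\phi((r,y),t)=(r+t,y).$$

**Theorem 8.1.** (i) *If $C\{M\}$ is quasi-analytic, then (B5′) holds for every $f\in C\{M\}$.*

(ii) *Otherwise, there are a compactly supported $f\in C\{M\}$ and a C-model on $\mathbf X_f$ with the following properties.*

- *There are no natural jumps or running costs, and $\mathbf A(z)\equiv[0,1]$ on $\mathbf\Xi$.*
- *The active boundary consists of four arcs, and the cost is constant on each.*
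- *On three arcs the reset is an affine function of the state. On the remaining arc, a fair coin selects one of two affine functions of the state and the action.*
- *For every $\alpha>0$, $\mathcal V^*$ is not Borel, (1) has no solution, and there is no uniformly ε-optimal strategy for small $\varepsilon>0$.*

*Proof.* For (i), apply Proposition 4.3 with $F_1=y-f(r)$. We prove (ii) in five steps.

*Step 1: bump functions.* Let $a_0\ge a_1\ge\dots>0$ be summable. By [11, Theorem 1.3.5], there is a smooth probability density supported in $[0,\sum_ka_k]$ whose $k$th derivative is bounded by $2^k/(a_0\cdots a_k)$. Take $a_0=\epsilon$ and $a_k=\min(\epsilon,2M_{k-1}/M_k)$. As $\epsilon\downarrow0$, we obtain densities with arbitrarily small support and finite norm $\sup_k\|\psi^{(k)}\|_\infty/M_k$.

Summing countably many translates with small weights shows that every bounded open subset of $\mathbb R$ is the positivity set of a nonnegative member of $C\{M\}$. By symmetrizing, we also fix an even probability density $\psi\in C\{M\}$ supported in $[-1/2,1/2]$.

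*Step 2: a smooth staircase.* Let $H\subset[0,1]$ be the Cantor set of numbers with base-5 digits $0$ and $4$. Let $H^\circ$ be $H$ without $0$ and the right endpoints of its gaps. Choose a probability density in $C\{M\}$ that is positive exactly on the open left halves of the gaps, and let $m$ be its distribution function. Since $M_{k-1}/M_k$ is bounded, $m\in C\{M\}$.

The function $m$ is strictly increasing on $H$ and constant on the right half of each gap. For $a\in(0,1]$ put $\rho(a)=\min\{r:m(r)=a\}$. This point is neither $0$ nor the right endpoint of a gap. Each $r\in H^\circ$ is approached from the left by points of $H$, so $\rho(m(r))=r$. With $R=m(H^\circ)\subset(0,1]$, we obtain
$$\rho(a)\in H\iff a\in R.\tag{7}$$
The set $R$ is a Cantor set with a countable dense subset removed, so it is homeomorphic to $\mathcal N$ [12, Theorem 7.7].

*Step 3: coding a non-Borel set.* Since $m$ is Lipschitz, the compact set $m(H)-m(H)$ is covered by $4^n$ intervals of length $O(5^{-n})$. It is therefore nowhere dense. Mycielski's theorem gives a Cantor set $Z\subset[0,1]$ whose nonzero differences avoid it. Thus $(x,a)\mapsto x+a$ is injective on $Z\times m(H)$.

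Choose a non-Borel Suslin set $S\subset Z$ and a relatively closed $G\subset Z\times R$ with projection $S$. Let $F\subset[0,2]$ be the image of the closure of $G$ under addition. Then $F$ is compact, and for $x\in Z$ and $a\in[0,1]$,
$$a\in R\ \text{ and }\ x+a\in F\iff(x,a)\in G.\tag{8}$$

*Step 4: the model.* Put $\Phi=(2+H/10)\cup(4+F)$. Choose a nonnegative $h\in C\{M\}$ with $|h'|<1$ that is positive exactly on $(1,7)\setminus\Phi$. With $p(r)=\max(8-|r|,0)$, define
$$p_1=p_4=p*\psi,\qquad p_3(r)=p_1(r)+h(r+8),$$
$$p_2(r)=(\min(p,1)*\psi)(r)+m(r)-m(r-2).$$
Each $p_j$ is a nonnegative member of $C\{M\}$, positive exactly on an interval inside $(-9,9)$. Also $p_1$ is nondecreasing on $(-\infty,-1/2]$ and equals $r+8$ on $[-15/2,-1/2]$. Let $y_*\ge15/2$ be the maximum of $p_4$, and let $r_*$ be its leftmost maximizer.

Set $f(r)=\sum_{j=1}^4p_j(r-40j)$. The active boundary consists of four separated arcs, which we call hills. Write a point of hill $j$ as $(40j+r,y)$, with *local abscissa* $r$. A jump *toward hill $l$ at height $y'$* sends this point to $(40l-20+r,y')$. The resets and costs are as follows.

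| Hill | Reset under action $a$ | Cost |
|---|---|---|
| 1 | toward hill 2 at height $1+a$, or toward hill 3 at height $y+a+3$, each with probability $1/2$ | $0$ |
| 2 | toward hill 3 at height $2+r/10$ | $0$ |
| 3 | toward hill 4 at height $y_*+(y-r-8)/10$ | $0$ |
| 4 | to the point $(200,1)$, beyond all hills | $-1$ |

Every reset lands at positive height over flat ground, at a point where $t^*>1$. So (A2) holds. Take one isolated gradual action, $\lambda=0$, $C^g_0=0$, and a fixed atomless law for $Q$ on $\mathbf K^g$. This defines a C-model.

*Step 5: the value.* Start at $(20,1+x)$ with $x\in Z$. The process hits hill 1 at height $1+x$.

Suppose it later approaches hill 3 at a height $y\in(1,7)$. We have $p_3\le1$ to the left of $-7$, and $p_3$ increases strictly from $1$ to $7$ on $[-7,-1]$. So the hit occurs at the unique $r\in(-7,-1)$ with $r+8+h(r+8)=y$. Here $h(r+8)=0$ exactly when $y\in\Phi$. The next height is $y_*+h(r+8)/10$. Hence the process touches hill 4, at local abscissa $r_*$, if $y\in\Phi$. Otherwise it passes over hill 4 and never jumps again.

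On the branch leading directly to hill 3, the height is $4+x+a$. It lies in $\Phi$ exactly when $x+a\in F$.

On the other branch, note that $p_2\le1$ on $(-\infty,0]$ and $p_2=1+m$ on $[-6,2]$. So hill 2 is hit at local abscissa $\rho(a)$ if $a>0$, and at a negative one if $a=0$. By (7), the next height lies in $\Phi$ exactly when $a\in R$.

Along these paths, an $n$th jump at local abscissa $r$ occurs at time $20n+r$. Put $c_1=\frac12e^{-\alpha(60+r_*)}$ and $c_2=\frac12e^{-\alpha(80+r_*)}$. For every strategy,
$$\mathcal V_0\big(u,(20,1+x)\big)=-\int_{[0,1]}\big[c_1I_F(x+a)+c_2I_R(a)\big]\,\gamma_0\big(da\,|\,(20,1+x)\big).$$
By (8), $\mathcal V^*(20,1+x)$ equals $-c_1-c_2$ for $x\in S$ and is at least $-c_1$ for $x\in Z\setminus S$. So $\mathcal V^*$ is not Borel, and (1) has no solution by Lemma 4.1. If $u$ were uniformly ε-optimal with $\varepsilon<c_2$, then $S=\{x\in Z:\mathcal V_0(u,(20,1+x))<-c_1\}$ would be Borel, a contradiction. ∎
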